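# A five-thirds law for sensitive transitions in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**MSC:** 34C23, 37G10, 60B20, 68T07

**Keywords:** Excitable network attractor, Excitability threshold, Bogdanov–Takens bifurcation, Random neural network

## Abstract

The weights of a Recurrent Neural Network (RNN) with a fixed activation function can be chosen so that arbitrarily small perturbations switch it between stable states. The standard constructions place a state close to a saddle–node bifurcation. We study the converse problem: among all choices of weights, how many are this sensitive, and by what mechanism? For two or more cells and any smooth sigmoidal activation, we prove that the probability of an excitable connection of amplitude $\delta$ has order $\delta^{5/3}$. As $\delta\to0$, almost all of this probability comes from Bogdanov–Takens points, although these have codimension two. The damping of a sensitive state has a universal limiting distribution. For inputs measured in $L^p$ the exponent is $\min\{5p/(4p-1),\,2p/(3p-2)\}$, and subcritical Hopf bifurcations take over at $p=8/7$. Saddle–nodes are negligible for every $p$. The threshold laws extend to general families of vector fields under transversality and non-degeneracy conditions.

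## 1. Introduction

An RNN trained on a task with finitely many states often stores these states as attractors and uses its input to move between them [1,2]. Excitable Network Attractors (ENAs) describe such computations. Each transition has an excitability threshold, the size of the smallest perturbation that triggers it. Small thresholds allow a network to respond to weak signals, and they are also a source of errors [2].

Much is known about how to design ENAs [3–5]. In particular, Fadera and Ashwin [6] showed that thresholds in a Continuous Time Recurrent Neural Network (CTRNN) can be made arbitrarily small by changing only the weights. They obtain a threshold $\delta$ by bringing a saddle within distance $O(\delta)$ of a sink, close to a saddle–node bifurcation.

To use this picture for a network that was not designed, one needs to know whether it is representative. We consider the CTRNN

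$$\dot x=f(x,\theta)+u(t),\qquad f(x,\theta)=-x+W\phi(x)+\beta,\qquad x\in\mathbb R^N, \tag{1}$$

where $\phi$ acts componentwise, $u$ is an input, and the weights and biases $\theta=(W,\beta)$ are drawn from a density. We ask how likely a threshold below $\delta$ is, and what the network looks like when one occurs.

The natural guess is that codimension one bifurcations are responsible. This guess is false, and the following heuristic scalings indicate why.

| Mechanism | Small quantity | Probability | Threshold | Exponent |
|---|---|---|---|---|
| Saddle–node | one eigenvalue $\sim\varepsilon$ | $\varepsilon^2$ | $\varepsilon$ | $2$ |
| Subcritical Hopf | real part of a pair $\sim\varepsilon$ | $\varepsilon$ | $\varepsilon^{1/2}$ | $2$ |
| Bogdanov–Takens | two eigenvalues $\sim\varepsilon$ | $\varepsilon^5$ | $\varepsilon^3$ | $5/3$ |
| Zero of multiplicity $k\ge3$ | $k$ eigenvalues $\sim\varepsilon$ | $\varepsilon^{k(k+3)/2}$ | $\varepsilon^{2k-1}$ | $9/5,\,2,\dots$ |

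We prove that $5/3$ is the true exponent in every dimension $N\geq 2$. A typical state with threshold below $\delta$ relaxes on the time scale $\delta^{-1/3}$, compared with $\delta^{-1}$ at a saddle–node. It has no other equilibrium within a distance of order $\delta^{2/3}$. The main difficulty is to control all other degeneracies at once, including resonances and clusters of eigenvalues at many scales. Their dynamics cannot be classified. We instead bound the threshold by an explicit function of the spectrum that is sharp enough to integrate.

Several ingredients have precedents. Equilibria of random networks and vector fields are counted by Kac–Rice formulae in [7,8], but these counts do not concern basins. That non-normality and a quadratic nonlinearity can give a threshold $\varepsilon^3$ is known from models of transition to turbulence [9,10]. Scaling of noise barriers near individual bifurcations is classical [11]. The study of singularities of the stability boundary through families of matrices is due to Arnold [12], and the idea that singularities compete to set a statistical exponent appears in Berry's work on random caustics [13]. We know of no earlier result determining the distribution of small thresholds over parameter space.

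## 2. Background

We call $\phi$ *sigmoidal* if it is smooth, bounded, non-decreasing and non-constant. This includes $\tanh$, the logistic function and the function $\phi_S$ of [6]. The parameter $\theta$ has a continuous, compactly supported density $\rho$. Gaussian densities are treated in Remark 5.4.

A *sink* is an equilibrium $\xi$ of the input-free system whose Jacobian $A$ has all eigenvalues in the open left half-plane. Its basin is denoted $W^s(\xi)$.

**Definition 2.1** ([3,6]). There is an *excitable connection of amplitude $\delta$* from a sink $\xi$ to a different sink $\xi'$ if the open ball $B_\delta(\xi)$ meets $W^s(\xi')$.

An ENA realises a directed graph by representing its vertices as sinks and its edges as such connections.

**Definition 2.2.** The *threshold* of a sink is
$$r(\xi)=\operatorname{dist}\big(\xi,\mathbb R^N\setminus W^s(\xi)\big).$$
For $1\le p\le\infty$, its *$L^p$ input threshold* $r_p(\xi)$ is the infimum of $\|\dot x-f(x,\theta)\|_{L^p(0,T)}$ over all $T>0$ and all $C^1$ paths with $x(0)=\xi$ and $x(T)\notin W^s(\xi)$.

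**Remark.** The source of a connection of amplitude $\delta$ has $r<\delta$. The number $r_\infty$ is the least input amplitude that can dislodge the state. The number $r_2^2/2$ is the Freidlin–Wentzell barrier for escape under weak additive white noise [14].

**Definition 2.3.** Let $\varepsilon>0$ and $K\ge1$. Consider a sink at which all but two eigenvalues have real part at most $-1/K$. It has

- *type* $\mathrm{BT}(\varepsilon,K)$ if the remaining two satisfy $|\lambda|\le K\varepsilon$ and $\operatorname{Re}\lambda\le-\varepsilon/K$;
- *type* $\mathrm{H}(\varepsilon,K)$ if they are a conjugate pair with $\varepsilon/K\le-\operatorname{Re}\lambda\le K\varepsilon$ and $|\operatorname{Im}\lambda|\ge1/K$.

**Definition 2.4.** For $\chi>0$, let $\Upsilon(\chi)$ be the least positive value of $U'(0)$ for which the solution of
$$U''+\chi U'+U=U^2,\qquad U(0)=0, \tag{2}$$
does not converge to $0$.

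Appendix B shows that $\max\{\chi,3^{-1/2}\}\le\Upsilon(\chi)\le\chi+3^{-1/2}$. In particular, $\Upsilon^{-5/3}$ is integrable.

We write $\sigma=1/p$ and
$$\gamma=\gamma(p)=\min\Big\{\frac{5}{4-\sigma},\ \frac{2}{3-2\sigma}\Big\}. \tag{3}$$
Thus $\gamma(1)=5/3$, $\gamma(2)=1$ and $\gamma(\infty)=2/3$. The two expressions agree at $p=8/7$. Positive constants $c,C$ may change from line to line and never depend on $\delta$. The notation $F\asymp G$ means $cG\le F\le CG$.

Section 3 states the results. Section 4 proves the upper bounds and excludes all but the dominant mechanism. Section 5 analyses the dominant bifurcations and completes the proofs. Two planar calculations are given in the appendices.

## 3. Probability of sensitive transitions

**Theorem 3.1.** *Let $N\ge2$ and let $\phi$ be sigmoidal. There is a parameter $\theta_0$, depending only on $N$ and $\phi$, such that the following hold as $\delta\to0$ whenever $\rho(\theta_0)>0$.*

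1. *The expected number of sinks of (1) with $r<\delta$ is $(C_0+o(1))\delta^{5/3}$, where $0<C_0<\infty$. The probability that there is such a sink, and the probability that there is an excitable connection of amplitude $\delta$, are both $\asymp\delta^{5/3}$.*
2. *For $p\ne8/7$, the probability that there is a sink with $r_p<\delta$ is $\asymp\delta^{\gamma(p)}$. For $p=8/7$ it lies between $c\delta^{8/5}$ and $C\delta^{8/5}\log(1/\delta)$.*

*The upper bounds do not require $\rho(\theta_0)>0$.*

The condition on $\rho$ holds if it is positive on a sufficiently large ball. The next theorem identifies the mechanism.

**Theorem 3.2.** *Under the same hypotheses, fix $\eta>0$ and $p\neq 8/7$. There is $K$ such that the following hold for all small $\delta$.*

1. *Condition on either event in Theorem 3.1(1). With probability at least $1-\eta$, every sink with $r<\delta$ has type $\mathrm{BT}(\delta^{1/3},K)$ and has no other equilibrium within distance $\delta^{2/3}/K$.*
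2. *Condition on the existence of a sink with $r_p<\delta$. With probability at least $1-\eta$, every such sink has type $\mathrm{BT}(\delta^{\gamma/5},K)$ if $p<8/7$, and type $\mathrm H(\delta^{\gamma},K)$ if $p>8/7$.*

*Moreover, let $\lambda_1,\lambda_2$ be the eigenvalues of least modulus at a sink, and put $\chi=-(\lambda_1+\lambda_2)/\sqrt{\lambda_1\lambda_2}$. For every interval $I\subset(0,\infty)$,*
$$\lim_{\delta\to0}\frac{\mathbb E\,\#\{\text{sinks}: r<\delta,\ \chi\in I\}}{\mathbb E\,\#\{\text{sinks}:r<\delta\}}=\frac{\int_I\Upsilon(\chi)^{-5/3}\,d\chi}{\int_0^\infty\Upsilon(\chi)^{-5/3}\,d\chi}. \tag{4}$$

**Remark.** The law (4) is independent of $N$, $\phi$ and $\rho$. By part 1, networks in which a sink with $r<\delta$ has a saddle at distance $O(\delta)$, as in [6], have conditional probability tending to zero. Taking $p=2$, a noise barrier below $E$ has probability $\asymp E^{1/2}$ and typically belongs to a weakly damped focus.

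### 3.1. Regular families

Most of the proof applies to a general smooth family $f(x,\theta)$ with finite-dimensional parameter. Let
$$M=\{m=(\xi,\theta):f(\xi,\theta)=0\},\qquad A(m)=D_xf(\xi,\theta).$$
Assume that the full derivative $Df$ is onto along $M$, so that $M$ is a manifold.

Fix $m_0\in M$. Let $E^c$ be the centre subspace of $A(m_0)$, and let $d$ be its dimension. For $m$ near $m_0$, we call the $d$ eigenvalues that continue those on the imaginary axis *central*. Let $\Pi(m)$ be their spectral projection. The map $T(m)=\Pi(m)|_{E^c}$ is an isomorphism onto the range of $\Pi(m)$. We set
$$A_c(m)=T(m)^{-1}A(m)T(m)\in\operatorname{End}(E^c).$$

We call the family *regular* if $A_c$ is a submersion at $m_0$ for every $m_0\in M$, and if $M_0=\{m\in M:\theta\in\operatorname{supp}\rho\}$ is compact.

**Lemma 3.3.** *The family (1) is regular.*

**Proof.** We have $D_\beta f=I$, and $M_0$ is compact because $\phi$ is bounded. Differentiate $AT=TA_c$ along a curve in $M$ through $m_0$ and use $\Pi\dot\Pi\Pi=0$. This gives $\dot A_c=\Pi\dot A|_{E^c}$.

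Now vary $W$ freely, and vary $\beta$ so as to keep $\xi$ fixed. Then $\dot A=\dot W\Phi$, where $\Phi=\operatorname{diag}\phi'(\xi_i)$. If $\Phi v=0$ then $Av=-v$, so $\Phi$ is injective on $E^c$. Hence $\dot A_c$ is arbitrary. □

Let $\mathcal B\subset M$ be the set where $d=2$, the matrix $A_c$ is nilpotent and non-zero, and all other eigenvalues have negative real part. At such a point write $A\Pi=v_1w^{\mathsf T}$ and set
$$q=\tfrac12\,w\cdot D_x^2f(v_1,v_1).$$
Replacing $(v_1,w)$ by $(tv_1,w/t)$ leaves $|q||w|$ unchanged.

By a *subcritical Hopf point* we mean a point of $M$ with a simple pair $\pm i\omega\neq0$, positive first Lyapunov coefficient, and all other eigenvalues in the open left half-plane.

**Theorem 3.4.** *For every regular family, the upper bounds of Theorem 3.1 hold, and the expected number of sinks with $r<\delta$ is $(C_0+o(1))\delta^{5/3}$ with $0\le C_0<\infty$.*

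*We have $C_0>0$ if and only if $\mathcal B$ contains a point with $q\ne0$ and $\rho>0$. In that case the conclusions of Theorems 3.1 and 3.2 hold for $r$ and for $r_p$ with $p\le8/7$, apart from those about connections to a second sink. If there is a subcritical Hopf point with $\rho>0$, the conclusions for $p\ge8/7$ hold.*

For $S\subset M$, let $\nu(S)$ be the expected number of $\xi$ with $(\xi,\theta)\in S$. By the area formula, $\nu$ is $|\det A|\,\rho(\theta)$ times a smooth positive density on $M$. For (1) it is simply
$$d\nu=|\det A|\,\rho\big(W,\xi-W\phi(\xi)\big)\,d\xi\,dW. \tag{5}$$

The sets of sinks $\{r<\delta\}$ and $\{r_p<\delta\}$ are measurable. Indeed, over the sinks, the pairs $(m,x)$ with $x\notin W^s(\xi)$ form a closed set, while those with distance or input cost less than $\delta$ form an open set. The intersection projects to a countable union of compact sets.

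## 4. Spectral bounds on thresholds

### 4.1. A lower bound for the threshold

The first lemma is a quantitative form of one step of Poincaré's normal form reduction. The square root of $\mu$ in its conclusion is essential.

**Lemma 4.1.** *Suppose that $f(\xi+x)=Ax+R(x)$ and that $|R(x)-B(x,x)|\le L|x|^3$ for $|x|\le1$, where $B$ is bilinear and $\|B\|\le L$. Let $I=P_0+\sum_{j\in J}P_j$ be a decomposition into complex spectral projections of $A$, with $AP_j=\lambda_jP_j$ for $j\in J$. Suppose that $\kappa\ge1$, that $0<\mu,\Gamma\le\ell\le1$, and that*
$$\|e^{tA}P_0\|\le\kappa e^{-\ell t},\qquad\|P_j\|\le\kappa,\qquad\operatorname{Re}\lambda_j\le-\mu,\qquad|\lambda_i+\lambda_k-\lambda_j|\ge\Gamma$$
*for all $t\ge0$ and $i,j,k\in J$. Then, with $c=c(L,N)$,*
$$r\ge c\,\frac{\sqrt{\mu\Gamma}}{\kappa^2},\qquad r_p\ge c\,\mu^{1-\sigma}\frac{\sqrt{\mu\Gamma}}{\kappa^2}.$$

**Proof.** Let $\dot x=Ax+R(x)+u$, with $u$ bounded and compactly supported. Put $y=P_0x$, $z_j=P_jx$ and $z=\sum_j z_j$. Write $e_a(t)=e^{-at}$, let $*$ denote convolution on $[0,\infty)$, and define
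$$F_a=\kappa\big(|x(0)|e_a+e_a*|u|\big),\qquad E=\kappa\big(|x(0)|+\mu^{\sigma-1}\|u\|_p\big).$$
Hölder's inequality gives
$$F_\ell\le F_\mu\le E,\qquad e_\mu*F_\ell=e_\ell*F_\mu\le E/\ell.$$

Let $X$ be the supremum of $|y|+\sum_j|z_j|$ on $[0,T]$, and put $\eta=\kappa X/\sqrt{\mu\Gamma}$. We claim that
$$X\le CE+C\eta X\qquad\text{if }\eta\le1. \tag{6}$$
Here $X\le1$, and variation of constants gives
$$|y|\le F_\ell+C\kappa X^2/\ell,\qquad z_j(t)=\int_0^te^{\lambda_j(t-s)}P_jR(x(s))\,ds+O(F_\mu(t)).$$
The bound on $y$ has the required form because $\ell\ge\sqrt{\mu\Gamma}$. If $\Gamma\le\mu$, the integral is at most $C\kappa X^2/\mu\le C\eta X$, which proves (6).

Suppose instead that $\Gamma>\mu$. We have $R(x)=B(z,z)+O(X|y|+X^3)$. The error term contributes at most
$$C\kappa\Big(\frac{XE}{\ell}+\frac{\kappa X^3}{\mu\ell}+\frac{X^3}{\mu}\Big)\le C\eta E+C\eta^2X$$
to the integral. For the quadratic terms, use
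$$\frac{d}{ds}\Big[e^{\lambda_j(t-s)}B(z_i,z_k)\Big]=e^{\lambda_j(t-s)}\Big[(\lambda_i+\lambda_k-\lambda_j)B(z_i,z_k)+O\big(\kappa X(X^2+|u|)\big)\Big].$$
Integrating this identity shows that $B(z_i,z_k)$ contributes at most
$$\frac{C\kappa}{\Gamma}\Big(X^2+\frac{\kappa X^3}{\mu}+XE\Big)\le C\eta X+C\eta^2X+C\eta E.$$
This proves (6).

Choose $\eta_0\le1$ with $C\eta_0\le1/2$ in (6). Then $\eta\le\eta_0$ implies $X\le2CE$. At $T=0$ we have $X\le(N+1)E$. So if $E\le c\sqrt{\mu\Gamma}/\kappa$ with $c$ small, continuity in $T$ gives $\eta\le\eta_0/2$ for all $T$.

Now repeat the estimates with upper limits as $t\to\infty$ in place of suprema. All terms involving $x(0)$ or $u$ tend to zero. The upper limit $X_\infty$ therefore satisfies $X_\infty\le C\eta_0X_\infty\le X_\infty/2$. Thus $x(t)\to0$. Taking $u=0$ and then $x(0)=0$ gives the two conclusions. □

Fix a regular family. A *chart* is a neighbourhood of a point $m_0\in M$, small enough that the central eigenvalues stay uniformly separated from the others, the others stay away from the imaginary axis, and the entries of $A_c$ are part of a coordinate system on a neighbourhood of its compact closure. Finitely many charts cover $M_0$. If $d=0$, Lemma 4.1 with $J=\emptyset$ bounds all thresholds below. We therefore assume $d\ge1$.

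At a sink in the chart, order the central eigenvalues so that $|\lambda_1|\le\dots\le|\lambda_d|\le L$, where $L$ is fixed. Put $\omega_j=\operatorname{Im}\lambda_j$ and $J_+=\{j:\omega_j>0\}$. With all indices ranging over $J_+$, define
$$\zeta=\min\Big\{1,\ \min_j\frac{|\operatorname{Re}\lambda_j|}{|\lambda_1|}\Big\},\qquad g=\min\Big\{1,\ \min_{i,j,k,\pm}\frac{|\omega_i\pm\omega_j\pm\omega_k|}{|\lambda_1|}\Big\},$$
$$\Delta_{jk}=\frac{|\lambda_j-\lambda_k|}{|\lambda_j|+|\lambda_k|},\qquad\Delta=\min_j\prod_{k\ne j}\Delta_{jk},\qquad\Xi=g^{1/2}\Delta^2.$$
Indices may repeat in the definition of $g$, and the signs are independent. If $J_+$ is empty, set $\zeta=g=\Delta=1$. The number $\zeta$ detects weak damping, and $\Xi$ detects resonances.

**Lemma 4.2.** *At every sink in the chart,*
$$r_p\ge c\,|\lambda_1|^{-\sigma}\prod_{i=1}^d|\lambda_i|^2\cdot\zeta^{3/2-\sigma}\,\Xi. \tag{7}$$
*The same bound with $\sigma=1$ holds for $r$.*

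**Proof.** We may assume $\Xi>0$, so the non-real central eigenvalues are simple. Cramer's rule gives
$$\|(z-A_c)^{-1}\|\le C\prod_i|z-\lambda_i|^{-1}\qquad(|z|\le2L). \tag{8}$$
By the pigeonhole principle, there is $\vartheta\in[\pi/6,\pi/3]$ at distance at least $c$ from every $|\arg(-\lambda_i)|$. Let $J$ index the central eigenvalues with $|\arg(-\lambda_j)|>\vartheta$. The remaining central eigenvalues are exactly those inside
$$\Omega=\bigcup_{i=1}^d\big\{z:\ |\lambda_i|/2\le|z|\le2|\lambda_i|,\ |\arg(-z)|\le\vartheta\big\}.$$

On $\partial\Omega$ we have $\operatorname{Re}z\le-|\lambda_1|/4$ and $|z-\lambda_i|\ge c(|z|+|\lambda_i|)$ for every $i$. Also $\int_{\partial\Omega}|dz|/|z|\le C$. Hence
$$\Big\|\oint_{\partial\Omega}e^{zt}(z-A_c)^{-1}dz\Big\|\le Ce^{-|\lambda_1|t/4}\prod_{i\ge2}|\lambda_i|^{-1}.$$
The non-central part of $e^{tA}$ is bounded by $Ce^{-ct}$. Together these estimates bound $e^{tA}P_0$, where $P_0=I-\sum_{j\in J}P_j$.

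For $j\in J$, taking the residue in (8) gives $\|P_j\|\le C\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$. If $\lambda_i$ is real or on the opposite side of the real axis from $\lambda_j$, then $|\lambda_j-\lambda_i|\ge c(|\lambda_i|+|\lambda_j|)$. Moreover, $\prod_{i\ne j}(|\lambda_i|+|\lambda_j|)\ge\prod_{i\ge2}|\lambda_i|$. Lemma 4.1 therefore applies with
$$\ell=c|\lambda_1|,\qquad\mu=\zeta\ell,\qquad\Gamma=g\ell,\qquad\kappa=C\Delta^{-1}\prod_{i\ge2}|\lambda_i|^{-1}.$$
This gives (7). □

### 4.2. Competition between degeneracies

We divide the sinks in a chart into dyadic classes, indexed by vectors $n=(n_1,\dots,n_d,n_H,n_R)$ of non-negative integers. Put $s_i=L2^{-(n_i+\dots+n_d)}$. The class $Q_n$ is defined by
$$s_i/2<|\lambda_i|\le s_i,\qquad2^{-n_H-1}<\zeta\le2^{-n_H},\qquad2^{-n_R-1}<\Xi\le2^{-n_R}.$$
By (7), on $Q_n$ we have
$$r_p\ge c2^{-S(n)},\qquad S(n)=\sum_{k=1}^d(2k-\sigma)n_k+(\tfrac32-\sigma)n_H+n_R. \tag{9}$$

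**Lemma 4.3.** *The classes cover $\nu$-almost all sinks in the chart, and*
$$\nu(Q_n)\le C2^{-V(n)},\qquad V(n)=\sum_{k=1}^d\frac{k(k+3)}2n_k+n_H+\frac74n_R.$$

**Proof.** Fix which eigenvalues are real. Use these, together with the real and imaginary parts of $\lambda_j$ for $j\in J_+$, as coordinates. For a real matrix with independent standard Gaussian entries, the joint density of these coordinates is $\prod_{i<j}|\lambda_i-\lambda_j|$ times a locally bounded function [15,16].

The image of $\nu$ under $A_c$ is at most $C|\det A_c|$ times Lebesgue measure on a bounded set. On such a set, Lebesgue measure is at most a constant times Gaussian measure. So the density of the central eigenvalues under $\nu$ is at most $C\prod_i|\lambda_i|\prod_{i<j}|\lambda_i-\lambda_j|$. In particular, $\{\Xi=0\}$ is null. On $Q_n$ this density is at most
$$C\prod_{i=1}^ds_i^{\,i}\prod_{j<k\text{ in }J_+}\Delta_{jk}^2. \tag{10}$$
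Each $\Delta_{jk}$ occurs twice because of the conjugate eigenvalues.

Let each coordinate belonging to $\lambda_i$ range over $[-s_i,s_i]$. The resulting box has volume $2^d\prod_i s_i$, and
$$\prod_is_i^{\,i+1}=C\,2^{-\sum_kk(k+3)n_k/2}.$$
This settles the case $J_+=\emptyset$. Otherwise, we must show that the average of $\mathbf 1_{Q_n}\prod\Delta_{jk}^2$ over the box is at most $C2^{-n_H-7n_R/4}$.

On $Q_n$ we have $1\le2^{-7n_R/4}g^{-7/8}\Delta^{-7/2}$. Since all $\Delta_{jk}\le1$, it follows that
$$\prod_{j<k}\Delta_{jk}^2\le2^{-7n_R/4}\,g^{-7/8}\sum_j\prod_{k\ne j}\Delta_{jk}^{-3/2}.$$
Fix $j\in J_+$, and let $I_j$ consist of those $k\in J_+\setminus\{j\}$ with $1/2\le s_k/s_j\le2$. For the other $k\ne j$ we have $\Delta_{jk}\ge1/3$. For $k\in I_j$ we have $\Delta_{jk}\ge|t_k|/3$, where $t_k=(\lambda_k-\lambda_j)/s_j$.

It therefore suffices to bound by $C2^{-n_H}$ the averages of the finitely many functions
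$$\mathbf 1\{|\operatorname{Re}\lambda_l|\le2^{-n_H}s_1\}\ \big(1+|\Lambda/s_1|^{-7/8}\big)\prod_{k\in I_j}|t_k|^{-3/2}. \tag{11}$$
Here $l\in J_+$ and $\Lambda$ is a signed sum of three frequencies. The indicator is omitted when $n_H=0$.

Replace $\lambda_k$ by $t_k$ for $k\in I_j$, enlarge the range of each $t_k$ to a fixed disc, and hold these variables fixed. Every remaining coordinate ranges over an interval of length at least $s_1$.

The number $\operatorname{Re}\lambda_l$ is a constant plus one of the remaining real parts. So the first factor of (11) has average at most $C2^{-n_H}$.

The number $\Lambda$ is a constant plus an integer combination of the remaining imaginary parts. The coefficients have odd sum, so at least one is non-zero. Since $7/8<1$, the second factor has bounded average.

These two factors involve different variables, so their averages multiply. Finally, $|t|^{-3/2}$ is integrable on a disc in $\mathbb C$. □

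**Proposition 4.4.** *For a regular family, $\nu\{r_p<\delta\}\le C\delta^\gamma$, with an extra factor $\log(1/\delta)$ if $p=8/7$.*

*If $p\ne8/7$ and $\eta>0$, there is $K$ such that, for small $\delta$, the sinks with $r_p<\delta$ that are not of the type specified in Theorem 3.2(2) have measure at most $\eta\delta^\gamma$.*

*The statements for $p=1$ also hold for $r$.*

**Proof.** We work in one chart. The proof has three parts.

1. *Comparison of exponents.* The ratios of the coefficients of $V$ to those of $S$ are
$$\gamma_k=\frac{k(k+3)}{2(2k-\sigma)},\qquad\gamma_H=\frac2{3-2\sigma},\qquad\gamma_R=\frac74.$$
For $0\le\sigma\le1$ we have $\gamma_2\le5/3<\gamma_R$ and $\gamma_3>\gamma_2$, while $\gamma_k\ge7/4$ for $k\ge4$. Also $\gamma_1>\gamma_H$ if $\sigma<1$, and $\gamma_1>\gamma_2$ if $\sigma=1$. The minimum is therefore (3). It is attained only at the index $*=2$ if $p<8/7$, and only at $*=H$ if $p>8/7$. When $d=1$, we include a dummy index $n_2$ and regard classes with $n_2>0$ as empty.

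2. *Summation.* By (9), a class meeting $\{r_p<\delta\}$ has $S(n)\ge S_0:=\log_2(c/\delta)$. For $p\ne8/7$,
$$V(n)=\gamma S(n)+\sum_{i\ne*}c_in_i\qquad\text{with all }c_i>0.$$
Sum $2^{-V(n)}$ first over $n_*$ and then over the other indices. These geometric series give $C2^{-\gamma S_0}\le C\delta^\gamma$. For $p=8/7$, sum first over $(n_2,n_H)$, which introduces a factor $O(S_0)$.

3. *Identification of the type.* Let $p\ne8/7$. The same summation shows that classes with $S(n)>S_0+K'$, or with $n_i>K'$ for some $i\ne*$, contribute at most $C2^{-cK'}\delta^\gamma$. Fix $K'$ so that this is at most $\eta\delta^\gamma/2$. Boundedly many classes remain. Constants may now depend on $K'$.

   If $*=2$, put $\varepsilon=\delta^{\gamma/5}$. In the remaining classes, the moduli of $\lambda_1,\lambda_2$ and of their real parts are $\asymp\varepsilon$, and $|\lambda_i|\ge c$ for $i\ge3$. By (10), the part where $\operatorname{Re}\lambda_i>-1/K$ for some $i\ge3$ has measure at most $C\varepsilon^5/K$.

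   If $*=H$, the remaining classes have $|\lambda_1|\ge c$ and $g\ge c$. Hence $\omega_j\ge c$ for all $j\in J_+$. They also have $\min_{j\in J_+}|\operatorname{Re}\lambda_j|\asymp\delta^\gamma$. By (10), the part where a second pair has real part greater than $-1/K$ has measure at most $C\delta^\gamma/K$.

   In both cases it remains to take $K$ large. □

## 5. Bifurcations creating sensitive sinks

### 5.1. The Bogdanov–Takens scaling limit

Fix $m_0\in\mathcal B$ and put $a=-\operatorname{tr}A_c$ and $b=\det A_c$. Trace and determinant have independent differentials at a non-scalar $2\times2$ matrix. By regularity, there are coordinates $(a,b,y)$ on $M$ near $m_0$ in which $\mathcal B=\{a=b=0\}$ and
$$d\nu=|b|\,\varrho(a,b,y)\,da\,db\,dy. \tag{12}$$
The function $\varrho$ is continuous, and is positive exactly where $\rho$ is. The measure $d\nu_{\mathcal B}=\varrho(0,0,y)\,dy$ on $\mathcal B$ does not depend on the choice of $y$.

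Choose a smooth vector $v_2(m)$ in the range of $\Pi(m)$ such that $v_1=(A+a)v_2$ is independent of $v_2$. The Cayley–Hamilton theorem gives
$$Av_1=-bv_2,\qquad Av_2=v_1-av_2.$$
Write $x-\xi=Xv_1+Yv_2+Z$ with $Z\in\ker\Pi$. Define $w$ by $Y=w\cdot(x-\xi)$, and define $q$ by the formula of Section 3.1. On $\mathcal B$ this agrees with the earlier notation. In a smooth frame for $\ker\Pi$, the input-free system is
$$\begin{aligned}\dot X&=Y+O(|x-\xi|^2),\\ \dot Y&=-bX-aY+qX^2+O\big(|X|^3+|x-\xi|(|Y|+|Z|)\big),\\ \dot Z&=A_sZ+O(|x-\xi|^2).\end{aligned} \tag{13}$$
We choose the frame so that $Z\cdot A_sZ\le-c|Z|^2$.

Set $a=\varepsilon\tilde a$, $b=\varepsilon^2\tilde b$ and $(X,Y,Z)=(\varepsilon^2\tilde X,\varepsilon^3\tilde Y,\varepsilon^3\tilde Z)$. In the time $\varepsilon t$, system (13) becomes
$$\tilde X'=\tilde Y+\varepsilon G_1,\qquad\tilde Y'=-\tilde b\tilde X-\tilde a\tilde Y+q\tilde X^2+\varepsilon G_2,\qquad\tilde Z'=\varepsilon^{-1}A_s\tilde Z+G_3. \tag{14}$$
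On bounded sets, the $G_i$ are uniformly bounded in $C^1$ and are uniformly $O(\tilde X^2+\tilde Y^2+|\tilde Z|^2)$.

While $(\tilde X,\tilde Y)$ stays bounded and $\varepsilon$ is small, a bounded initial value of $\tilde Z$ stays bounded. It is $O(\varepsilon)$ after any fixed positive time. By Gronwall's inequality, $(\tilde X,\tilde Y)$ then follows the planar system obtained by setting $\varepsilon=0$, uniformly on bounded time intervals.

**Lemma 5.1.** *Suppose that $m\to m_0\in\mathcal B$, $\varepsilon\to0$ and $(a/\varepsilon,b/\varepsilon^2)\to(\tilde a,\tilde b)\in(0,\infty)^2$. Then*
$$\frac{r}{\varepsilon^3}\longrightarrow r_*:=\frac{\tilde b^{3/2}\,\Upsilon(\tilde a/\sqrt{\tilde b})}{|q||w|},$$
*where $q,w$ are evaluated at $m_0$, and $r_*=\infty$ if $q=0$.*

**Proof.** The initial point $\xi+\varepsilon^3e$, with $e$ bounded, has $\tilde X=O(\varepsilon)$, $\tilde Y=w\cdot e$ and $\tilde Z=O(1)$. If $q\ne0$, putting $\tilde X=(\tilde b/q)U$ and multiplying time by $\sqrt{\tilde b}$ turns the planar limit into (2). If $q=0$, the limit is linear and stable.

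Let $s<r_*$. By Lemma B.1, the limiting initial points with $|e|\le s$ form a compact subset of the basin of the planar origin. Add $|\tilde Z|^2$ to a quadratic Lyapunov function for the planar linearisation. The result is a strict Lyapunov function for (14) on a neighbourhood of the origin that is independent of $\varepsilon$. For small $\varepsilon$, all the solutions under consideration enter a fixed sublevel set in this neighbourhood. Hence $r\ge s\varepsilon^3$.

Now let $s>r_*$. Surround the planar saddle $(\tilde b/q,0)$ by a small parallelogram with sides parallel to its eigendirections. The planar field points strictly inwards on two opposite sides and strictly outwards on the other two.

By Lemma B.1, the stable manifold of the saddle crosses $\tilde X=0$ transversally at a point with $|\tilde Y|=|w|r_*$. Take a short segment of vectors $e$ parallel to $w$, with $|e|<s$, that straddles this crossing. At some fixed time, all the corresponding planar solutions are inside the parallelogram. Those from the two endpoints later leave by opposite sides.

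These facts, including the strict crossing directions, persist for (14) when $\varepsilon$ is small. The points of the segment that leave by the two sides form disjoint, non-empty, relatively open sets. By connectedness, some solution never leaves. It does not converge to $\xi$, so $r<s\varepsilon^3$. □

**Proposition 5.2.** *For a regular family and an interval $I\subset(0,\infty)$,*
$$\lim_{\delta\to0}\delta^{-5/3}\nu\{r<\delta,\ \chi\in I\}=\frac25\int_I\Upsilon^{-5/3}\,d\chi\int_{\mathcal B}(|q||w|)^{5/3}\,d\nu_{\mathcal B}<\infty. \tag{15}$$
*The value for $I=(0,\infty)$ is also the limit $C_0$ of $\delta^{-5/3}\nu\{r<\delta\}$.*

**Proof.** Put $\varepsilon=\delta^{1/3}$. By Proposition 4.4, we may restrict to sinks of type $\mathrm{BT}(\varepsilon,K)$, at the cost of an arbitrarily small multiple of $\varepsilon^5$. As $\varepsilon\to0$, such sinks in $M_0$ accumulate on a compact set of points with a double zero eigenvalue and all other eigenvalues in the open left half-plane. Cover this set by finitely many charts with $d=2$.

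We first discard the points with $A_c$ near zero. By the eigenvalue density quoted in Lemma 4.3, the pair (trace, determinant) has bounded density under Lebesgue measure on the unit ball of $2\times2$ matrices. Rescaling shows that
$$\{\|A_c\|\le\eta,\ |a|\le2K\varepsilon,\ |b|\le K^2\varepsilon^2\}$$
has Lebesgue measure at most $C_K\eta\varepsilon^3$. Its $\nu$-measure is therefore at most $C_K\eta\varepsilon^5$.

The remaining sinks accumulate on a compact subset of $\mathcal B$, and have $(\tilde a,\tilde b)$ in a compact subset of $(0,\infty)^2$. On such sets, use a partition of unity, (12) and Lemma 5.1. Dominated convergence shows that $\varepsilon^{-5}\nu$, restricted to $\{r<\delta\}$, tends to
$$\mathbf 1\big\{\tilde b^{3/2}\Upsilon(\tilde a/\sqrt{\tilde b})<|q||w|\big\}\ \tilde b\,d\tilde a\,d\tilde b\,d\nu_{\mathcal B}.$$
The discarded mass is arbitrarily small, so we may exhaust $\mathcal B\times(0,\infty)^2$ by compact sets. Substituting $\tilde a=\chi\sqrt{\tilde b}$ and integrating in $\tilde b$ gives (15). Finiteness follows from Proposition 4.4. □

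### 5.2. Inputs that cause escape

**Lemma 5.3.** *Consider a regular family.*

1. *If $m_0\in\mathcal B$ has $q\ne0$ and $\rho>0$, then a sink with $r_p<\delta$ exists with probability at least $c\delta^{5/(4-\sigma)}$. A sink with $r<\delta$ exists with probability at least $c\delta^{5/3}$.*
2. *If there is a subcritical Hopf point with $\rho>0$, then a sink with $r_p<\delta$ exists with probability at least $c\delta^{2/(3-2\sigma)}$.*

**Proof.** 1. Near $m_0$, Lyapunov–Schmidt reduction turns $f=0$ into a scalar equation with non-zero second derivative. Each parameter therefore has at most two equilibria there. So a set of $\nu$-measure $v$ near $m_0$ gives an event of probability at least $v/2$. The statement for $r$ now follows from the local calculation in Proposition 5.2.

The points near $m_0$ with $\tilde a,\tilde b\in[1,2]$ have measure at least $c\varepsilon^5$. Multiply the last equation of (14) by $\varepsilon$. The implicit function theorem then gives an equilibrium at $(\tilde b/q,0,0)+O(\varepsilon)$. In the original variables this is $\xi+e$, where
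$$e=X_*v_1+O(\varepsilon^4),\qquad|X_*|\asymp\varepsilon^2.$$

Fix a smooth function $\psi$ with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(0)=\psi'(1)=0$. The path
$$x(t)=\xi+\psi(\varepsilon t)e+\varepsilon\psi'(\varepsilon t)X_*v_2,\qquad0\le t\le1/\varepsilon,$$
joins $\xi$ to $\xi+e\notin W^s(\xi)$. Both $\dot x$ and $f(x,\theta)$ equal $\varepsilon\psi'X_*v_1+O(\varepsilon^4)$. Hence $r_p\le C\varepsilon^{4-\sigma}$, which gives the claim.

2. Near the Hopf point, write the central eigenvalues as $-\mu\pm i\omega$. By regularity $\mu$ is a coordinate, so $\{0<\mu<\varepsilon\}$ has local measure $\asymp\varepsilon$. Each parameter has at most one equilibrium nearby, because $A$ is invertible.

By the centre manifold and Hopf theorems [17, Chapters 3 and 5], for small $\mu>0$ there is a locally invariant surface through $\xi$ with a complex coordinate $z$ in which
$$\dot z=(-\mu+i\omega)z+O(|z|^3).$$
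On this surface a periodic orbit surrounds $0$ within $|z|\le C\sqrt\mu$. The coordinates and bounds are locally uniform in $m$.

The path $z=\mu^{3/2}te^{i\omega t}$ meets the periodic orbit by time $C/\mu$. Until then it requires an input of size $O(\mu^{3/2})$. Thus $r_p\le C\mu^{3/2-\sigma}$. □

### 5.3. Proofs of the main results

**Proof of Theorem 3.4.** The probability that a set contains a sink is at most its $\nu$-measure. The upper bounds therefore follow from Proposition 4.4, and the lower bounds from Lemma 5.3. Proposition 5.2 gives the asymptotic count, the criterion for $C_0>0$ and the law (4).

For the conditional statements, divide the bound on atypical sinks in Proposition 4.4 by the lower bound $c\delta^\gamma$.

Finally, at a sink of type $\mathrm{BT}(\varepsilon,K)$ we have $\|A^{-1}\|\le C/|\det A|\le C_K\varepsilon^{-2}$. Another equilibrium $\xi+e$ with $|e|\le1$ satisfies $|Ae|\le C|e|^2$, and hence $|e|\ge c_K\varepsilon^2$. Increasing $K$ gives the stated separation. □

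**Proof of Theorems 3.1 and 3.2.** Let $m_0=(\xi_0,\theta_0)$ be given by Lemma A.1. By that lemma and Lemma 3.3, all the hypotheses of Theorem 3.4 hold. It remains to show that a connection to a second sink has probability at least $c\delta^{5/3}$. Conditioning on this event is then handled as above. Put $\varepsilon=\delta^{1/3}$ and $k=\sqrt{2q(m_0)/3}$.

1. *A channel leads away from the sink.* Let $\eta$ be small, and suppose that $0<\tilde a,\tilde b\le\eta$. Put $\Psi=Y/X^{3/2}$ and
$$\mathcal C=\{\varepsilon^2\le X\le\eta,\quad k/2\le\Psi\le2k,\quad|Z|\le X^{3/2}\}.$$
In $\mathcal C$, system (13) gives
$$\dot X=X^{3/2}\big(\Psi+O(\eta^{1/2})\big),\qquad\dot\Psi=X^{1/2}\big(q-\tfrac32\Psi^2+O(\eta^{1/2})\big),$$
and $d|Z|/dt\le-c|Z|+CX^2$. For small $\eta$ and $m$ near $m_0$, every solution in $\mathcal C$ therefore leaves through the face $X=\eta$.

2. *The channel ends in another basin.* By Lemma A.1, we can fix $\eta$ so that, at $m=m_0$, this face is a compact subset of $W^s(\xi')$. For $m$ near $m_0$ it lies in the basin of the continuation of $\xi'$.

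3. *A small perturbation enters the channel.* Start at $\xi+\varepsilon^3w/(2|w|)\in B_\delta(\xi)$. When $\tilde a=\tilde b=0$ and $m=m_0$, the planar limit of (14) satisfies $\tilde Y^2=|w|^2/4+k^2\tilde X^3$. At some finite time it has $\tilde X>1$ and $k/2<\Psi<2k$. By continuous dependence, and because $\tilde Z=O(\varepsilon)$ at that time, the full solution enters $\mathcal C$. This holds for all small $\varepsilon$, all $m$ near $m_0$, and $0<\tilde a,\tilde b\le\eta'$, for a fixed $\eta'\le\eta$.

By (12), these points have measure at least $c\varepsilon^5$. Each parameter is counted at most twice, so the required probability is at least $c\delta^{5/3}$. □

**Remark 5.4.** For $\tanh$ and the logistic function, Theorems 3.1 and 3.2 also hold for any non-degenerate Gaussian density. On the shell $R\le|\theta|\le R+1$ we have $|\xi|\le C(1+R)$, so in (5)
$$dW=\prod_i\phi'(\xi_i)^{-N}\,dA\le e^{C(1+R)}\,dA.$$
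Dividing $f$ by $C(1+R)$ bounds its first three $x$-derivatives uniformly and does not increase any threshold. The estimates of Section 4 then apply with all $N$ eigenvalues treated as central. The shell contributes at most $e^{C(1+R)-cR^2}\delta^\gamma$, with the logarithmic factor at $p=8/7$. This is summable over integer $R$, so the results follow by cutting off the density.

## 6. Discussion and future directions

Saddle–nodes give a convenient way to design a sensitive transition, but they do not describe a typical one in the limit of small threshold. Typically the perturbation is first amplified by a nearly nilpotent linear part and only then meets the nonlinearity. This matters when networks are interpreted through their equilibria. The distance to the nearest saddle typically overestimates a threshold $\delta$ by a factor of order at least $\delta^{-1/3}$. Under noise or sustained input, the most vulnerable states are instead weakly damped foci.

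The density $\rho$ can be, for example, a Gibbs distribution for a continuous training loss with a continuous compactly supported prior. However, $\rho$ and $N$ are fixed as $\delta\to0$, and we have not estimated how the constants depend on them. Convergence may be slow, since the exponents $2$ and $5/3$ differ by only $1/3$. Constraints such as symmetric weights are outside the hypotheses.

Theorem 3.1 bounds the probability of realising any graph with an edge at amplitude $\delta$, and the bound is sharp for a single connection. The exponent for a prescribed larger graph remains open. A state on a cycle must be entered as well as left, and this further condition may favour other mechanisms. It would also be useful to find the corresponding law for discrete time networks, where degeneracies at the multiplier $-1$ join the competition.

## Appendix A. A Bogdanov–Takens point for every sigmoidal function

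We use the following form of the Bogdanov–Takens theorem [17, Section 8.4]. Suppose that a planar two-parameter family has an equilibrium with non-zero nilpotent Jacobian, and that $(x,\theta)\mapsto(f,\operatorname{tr}D_xf,\det D_xf)$ has full rank there. Let $q'$ be the derivative of $\operatorname{div}f$ along $v_1$. If $qq'>0$, then a curve of subcritical Hopf points ends at this equilibrium.

**Lemma A.1.** *For $N\ge2$ and sigmoidal $\phi$, the family (1) has a point $m_0\in\mathcal B$ with $q>0$ that is a limit of subcritical Hopf points. At the same parameter there is a sink $\xi'$ whose basin contains*
$$\{0<X\le c,\quad 0\le Y\le cX,\quad Z\text{ arbitrary}\}$$
*in suitable coordinates (13).*

**Proof.**

1. *Choice of operating point.* Since $\phi$ is sigmoidal, $(\phi')^2$ has positive derivative somewhere. So $\phi',\phi''>0$ on some interval. For $x$ in this interval and $y>x$, the function $\phi(y)-\phi(x)-\phi'(x)(y-x)$ has non-zero $x$-derivative. Its zero set is thus a smooth curve. By Sard's theorem, choose a regular value $x_*$ of the projection of this curve to $x$. Put
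$$G(y)=\frac{\phi(x_*+y)-\phi(x_*)}{\phi'(x_*)},\qquad F(y)=G(y)-y.$$
Then $F(0)=F'(0)=0$ and $F''(0)>0$. Since $G$ is bounded, $F$ has a first positive zero $h$. The choice of $x_*$ gives $F'(h)<0$.

2. *The network.* Put $y_i=x_i-x_*$ for $i=1,2$, and $H=G(y_1)+G(y_2)$. For small $\alpha>0$, consider
$$\dot y_1=F(y_1)+\alpha H,\qquad\dot y_2=F(y_2)-\alpha H,\qquad\dot x_i=-x_i\quad(i\ge3).$$
This has the form (1), and its origin is a point of $\mathcal B$. In the first two coordinates we may take
$$v_1=(1,-1),\qquad v_2=\frac{(1,1)}{2\alpha},\qquad w=\alpha(1,1).$$
Direct calculation gives $q=\alpha F''(0)>0$ and $q'=2\alpha F''(0)>0$.

   For the two-cell system, the map $(f,\operatorname{tr}D_xf,\det D_xf)$ has rank two in $x$, because $q'\neq0$. It has rank four in $(x,\theta)$ by Lemma 3.3. Some two-parameter subfamily therefore satisfies the theorem quoted above. This gives the Hopf points.

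3. *The second sink.* Choose $l\in(0,h)$ such that $F>0$ and $F'<0$ on $[-l,0)$, $G'>0$ on $[-l,0]$, and $F'<0$ on $[h,h+l]$. Let
$$D=\{-l\le y_2\le0,\quad-y_2\le y_1\le h+l\}.$$
The identity $H=y_1+y_2+F(y_1)+F(y_2)$ shows that $H>0$ on $D\setminus\{0\}$ when $y_1\le h$. Monotonicity of $G$ extends this to $y_1>h$.

   For small $\alpha$ the set $D$ is forward invariant. Indeed, $\dot y_2\le0$ on $y_2=0$, $\dot y_2>0$ on $y_2=-l$, $\dot y_1<0$ on $y_1=h+l$, and $\dot y_1+\dot y_2\ge0$ on $y_1+y_2=0$. Also $\dot y_1>0$ in $D\setminus\{0\}$ when $y_1\le h$. Every orbit in $D\setminus\{0\}$ therefore enters $D'=[h,h+l]\times[-l,0]$ and stays there.

   On $D'$, for small $\alpha$, both diagonal entries of the Jacobian are negative and the product of the off-diagonal entries is non-positive. So every equilibrium in $D'$ is a sink, and Bendixson's criterion excludes periodic orbits. By the Poincaré–Bendixson theorem, every orbit in $D'$ converges to a sink. Basins are open and $D'$ is connected, so this is always the same sink $\xi'$.

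   Finally, $y_1=X+Y/(2\alpha)$ and $y_2=-X+Y/(2\alpha)$. For small $c$, the set in the statement thus lies in $(D\setminus\{0\})\times\mathbb R^{N-2}$. □

## Appendix B. The limiting oscillator

**Lemma B.1.** *For $\chi>0$, the stable manifold of the saddle $(U,U')=(1,0)$ of (2) crosses $U=0$ transversally at $U'=\Upsilon(\chi)$. Solutions with $U(0)=0$ and $|U'(0)|<\Upsilon(\chi)$ converge to $0$. The function $\Upsilon$ is continuous, and*
$$\max\{\chi,3^{-1/2}\}\le\Upsilon(\chi)\le\chi+3^{-1/2}.$$

**Proof.** The energy $\mathcal E=U'^2/2+U^2/2-U^3/3$ satisfies $\mathcal E'=-\chi U'^2$. On the branch of the stable manifold that arrives from $U<1$, we have $\mathcal E>1/6$. Followed backwards through $0\le U<1$, this branch is therefore a graph $U'=P(U)$ with
$$P>P_0:=\sqrt{1/3-U^2+2U^3/3},\qquad\frac{dP}{dU}=-\chi-\frac{U(1-U)}{P}.$$
Since $\int_0^1U(1-U)/P_0\,dU=P_0(0)=3^{-1/2}$, the graph reaches $U=0$ and $P(0)$ satisfies the stated bounds. The crossing is transversal because $P(0)>0$. Consequently $P(0)$ depends continuously on $\chi$.

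Suppose that $0<U'(0)<P(0)$. The solution stays below the graph while $U'>0$, and it cannot tend to the saddle from that region. So it reaches $U'=0$ at some $U\in(0,1)$. It then lies in the bounded component of $\{\mathcal E<1/6\}$, and converges to $0$ by LaSalle's principle.

Suppose that $-P(0)<U'(0)<0$. The energy is proper on $\{U\le0\}$. The solution therefore either stays there and converges to $0$, or returns to $U=0$ with a smaller, positive speed. In the latter case the previous paragraph applies. Thus $\Upsilon(\chi)=P(0)$. □
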